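\documentclass[a4paper,12pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\bX}{\mathbf{X}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Elementary asymptotics for misspecified intensity models of spatial point processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the theorem of Choiruddin, Coeurjolly and Waagepetersen on strong consistency, rate of convergence and asymptotic normality of the Poisson likelihood estimator in a misspecified log-linear intensity model. All three properties follow from one deterministic inequality, which holds because the log-likelihood and the score have the same non-negative remainder. The rate and the normal limit are obtained under weaker conditions than the original ones. The strong consistency statement is false as originally printed. We give counterexamples and prove strong consistency under an eigenvalue condition that is already implied by the hypotheses of the other two statements.
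\end{abstract}

\section{Introduction}

Log-linear models for the intensity of a spatial point process are commonly fitted by maximizing the Poisson likelihood, whether or not the process is Poisson. Asymptotic theory for a correctly specified intensity can be found in \citet{rc94}, \citet{s05}, \citet{w07} and \citet{wg09}. Model selection also requires an understanding of wrong models. For this purpose \citet[Theorem~1]{ccw}, hereafter CCW, state that the estimator is (i) strongly consistent for the least false parameter value, (ii) consistent at the square root rate, and (iii) asymptotically normal. Their framework covers infill and increasing domain asymptotics together. Each part has its own proof. Part (i) uses an integral Taylor formula and a mean value theorem. Part (ii) uses a general theorem on estimating functions, adapted from \citet{wg09}, which rests on Brouwer's fixed point theorem through a lemma of \citet{as58}. Part (iii) uses a further expansion around the least false value.

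General methods for convex criteria offer other routes. \citet{hp93} approximate the criterion by a quadratic uniformly on a ball and then confine the optimizer to that ball. Convex localization is also the basis of the recent study of Poisson regression by \citet{lr26}. \citet[Theorem~3.1 and Example~3.3]{k18} obtains a deterministic error bound and linear expansion for Poisson regression from Banach's fixed point theorem, by comparing Hessians over a ball. \citet[Proposition~2]{b10} derives existence and similar bounds from a differential inequality for the third derivative, known as generalized self-concordance; see also \citet{st19} and \citet{ob21}. Closest to our argument is a lemma of \citet{b14}, which bounds the linearization error of the gradient of such a function by a multiple of the linearization error of the function.

For the Poisson likelihood, Bach's inequality is just the triangle inequality, because both errors are integrals of $\exp(t)-1-t\ge0$. In this paper we combine it with the standard observation that the likelihood at the estimator is at least the likelihood at the target. This gives the linear expansion of the estimator in one line, before anything is known about its size, and the error bound follows from the expansion. Bounds of this type are known from the works above, and our contribution is the shorter derivation. It involves no localization, fixed point theorem, mean value theorem or third derivative, and it uses the Hessian at one point only.

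We prove parts (ii) and (iii) in full. Part (i) cannot be proved as printed, since both its explicit formula and its convergence claim have counterexamples, and we prove a corrected version. All references to CCW concern the arXiv version of March 2020.

Section~\ref{sec:model} fixes the notation. Section~\ref{sec:results} contains the deterministic bound, the asymptotic theorem and the counterexamples, and Section~\ref{sec:disc} is a brief discussion. The proof of the theorem occupies Appendices~\ref{app:prop}--\ref{app:thm}, and the counterexamples are checked in Appendix~\ref{app:ex}.

\section{Intensity model and Poisson likelihood}\label{sec:model}

For $n\ge1$, let $\bX_n$ be a point process on a bounded window $W_n\subset\R^d$ of volume $|W_n|>0$, whose number of points has a finite second moment. The processes are defined on a common probability space. We consider one candidate model and therefore omit the model index used by CCW. The model for the intensity is
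\[
\rho_n(u;\beta)=\theta_n\exp\{\beta^\top z(u)\},\qquad \beta\in\R^p,
\]
where $\theta_n>0$ is known and $z:\R^d\to\R^p$ is measurable with first coordinate equal to one. We assume throughout that
\[
K:=\sup_u\|z(u)\|<\infty,
\]
where $\|\cdot\|$ is the Euclidean norm (the operator norm for matrices), and we put $\tau_n=\theta_n|W_n|$. The process need not be Poisson, and its intensity need not belong to the model.

Apart from a term free of $\beta$, the Poisson log-likelihood is
\begin{equation}\label{eq:lik}
\ell_n(\beta)=\sum_{u\in\bX_n}\beta^\top z(u)-\int_{W_n}\rho_n(u;\beta)\,\dd u .
\end{equation}
Its gradient (the score) and its negative Hessian (the sensitivity) are
\begin{align}
e_n(\beta)&=\sum_{u\in\bX_n}z(u)-\int_{W_n}z(u)\rho_n(u;\beta)\,\dd u,\label{eq:score}\\
S_n(\beta)&=\int_{W_n}z(u)z(u)^\top\rho_n(u;\beta)\,\dd u.\nonumber
\end{align}
The estimator $\hat\beta_n$ is said to exist when $\ell_n$ has a unique maximizer, and it is then that maximizer. Otherwise it is given an arbitrary fixed value.

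The least false value $\beta_n^*$ is the maximizer of $\EE\ell_n$, which we assume to exist, as do CCW. With $\nu_{\min}$ denoting the smallest eigenvalue, we write
\[
\Delta_n=\hat\beta_n-\beta_n^*,\qquad e_n^*=e_n(\beta_n^*),\qquad
S_n^*=S_n(\beta_n^*),\qquad s_n=\nu_{\min}(S_n^*).
\]
The gradient of $\EE\ell_n$ is $\EE e_n$, so $\EE e_n^*=0$. The covariance matrix of $e_n^*$ is denoted by $\Sigma_n$.

\section{Estimation of the least false parameter}\label{sec:results}

\subsection{A bound for a fixed point pattern}

The following result involves no probability. It is proved in Appendix~\ref{app:prop}.

\begin{proposition}\label{prop}
If $K\|e_n^*\|<s_n$, then $\hat\beta_n$ exists and
\begin{equation}\label{eq:bounds}
\|S_n^*\Delta_n-e_n^*\|\le K\|e_n^*\|\,\|\Delta_n\|,
\qquad
\|\Delta_n\|\le\frac{\|e_n^*\|}{s_n-K\|e_n^*\|}.
\end{equation}
\end{proposition}

The hypothesis cannot be relaxed to $K\|e_n^*\|\le s_n$. If $p=1$ and $\bX_n$ is empty, then equality holds and $\ell_n$ has no maximizer.

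\subsection{Conditions and asymptotic results}

We first recall the conditions of CCW, keeping their numbering.
\begin{itemize}
\item[{[C1]}] The sequence $(\beta_n^*)$ is bounded.
\item[{[C2]}] The function $z$ is continuous, and its norm is bounded away from zero and infinity.
\item[{[C3]}] The windows are compact and convex, $\liminf_n\theta_n>0$, and $\tau_n$ increases to infinity.
\item[{[C4]}] $e_n^*/\tau_n\to0$ almost surely.
\item[{[C5]}] (a) Every $S_n(\beta)$ is positive definite.

(b) There are $c>0$ and sets $B_n\subseteq W_n$, with $|B_n|$ of the same order as $|W_n|$, such that $|\phi^\top z(u)|\ge c$ for all $n$, all $u\in B_n$ and all unit vectors $\phi$.

(c) $\liminf_n\nu_{\min}(\Sigma_n)/\tau_n>0$.
\item[{[C6]}] $\|\Sigma_n\|=\mathcal O(\tau_n)$.
\item[{[C7]}] $\Sigma_n^{-1/2}e_n^*\to N(0,I_p)$ in distribution.
\end{itemize}
Condition C5(a) is also a standing assumption in CCW. In place of C1--C3 and C5(a)--(b), we only need
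\begin{itemize}
\item[{[A]}] $\tau_n\to\infty$ and $\liminf_n s_n/\tau_n>0$.
\end{itemize}
The theorem below is deduced from Proposition~\ref{prop} in Appendix~\ref{app:thm}.

\begin{theorem}\label{thm}
Assume condition A.
\begin{itemize}
\item[(i)] Under C4, almost surely, $\hat\beta_n$ exists for all large $n$ and $\hat\beta_n-\beta_n^*\to0$.
\item[(ii)] Under C6, $\hat\beta_n$ exists with probability tending to one, and
\[
\hat\beta_n-\beta_n^*=\mathcal O_P(\tau_n^{-1/2}),\qquad
S_n^*(\hat\beta_n-\beta_n^*)=e_n^*+\mathcal O_P(1).
\]
\item[(iii)] Under C6 and C7, if $\nu_{\min}(\Sigma_n)\to\infty$, then
\[
\Sigma_n^{-1/2}S_n^*(\hat\beta_n-\beta_n^*)\to N(0,I_p)\quad\text{in distribution.}
\]
\end{itemize}
Moreover, A follows from C1--C3 and C5(b). If $W_n$ does not depend on $n$, it follows from C1--C3 and C5(a).
\end{theorem}

CCW state the rate in (ii) under C1--C3, C5 and C6, and add C7 for (iii). These conditions imply A, as CCW themselves note, and C5(c) gives $\nu_{\min}(\Sigma_n)\to\infty$. Theorem~\ref{thm} therefore contains both statements. The weaker condition A matters because C5(b), read literally, cannot hold when $p\ge2$: for any $u$, some unit vector is orthogonal to $z(u)$.

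\subsection{The original strong consistency statement}

Part (i) of the theorem in CCW assumes only C1--C4. It asserts that $\Delta_n\to0$ almost surely and that, for some random location $v$,
\begin{equation}\label{eq:ccw}
\Delta_n=\frac{z(v)}{\|z(v)\|^2}\,
\log\left[1+\frac{z(v)^\top e_n^*}{\tau_n\|z(v)\|^2}\exp\{-z(v)^\top\beta_n^*\}\right].
\end{equation}
For infill asymptotics, Theorem~\ref{thm} gives the convergence with no additional assumption. For growing windows, Example~\ref{ex:one} shows that one is needed. Example~\ref{ex:two} shows that \eqref{eq:ccw} can fail even when A holds.

In both examples $d=1$, $W_n=[0,n]$, $\theta_n=1$ and $z(u)=(1,x(u))^\top$, and the $\bX_n$ are the restrictions to $W_n$ of one Poisson process of unit intensity. Conditions C1--C4 and C5(a) hold in both. The details are in Appendix~\ref{app:ex}.

\begin{example}\label{ex:one}
Let $x(u)=\sin(2\pi u)$ on $[0,1]$ and $x(u)=0$ elsewhere. With probability at least $1-\exp(-1)$, the sequence $\Delta_n$ does not tend to zero.
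\end{example}

\begin{example}\label{ex:two}
Let $x(u)=\sin(2\pi u)$ for all $u$. Then A holds, but for large $n$, with probability greater than $1/2$, no $v$ satisfies \eqref{eq:ccw}.
\end{example}

\begin{remark}
The derivation of \eqref{eq:ccw} applies the mean value theorem to a vector-valued integral, whose coordinates need not share an intermediate point. A scalar version is valid. When $\hat\beta_n$ exists, the first coordinate of $e_n(\hat\beta_n)=0$ reads
\[
e_{n,1}^*=\theta_n\int_{W_n}\exp\{z(u)^\top\beta_n^*\}\left[\exp\{z(u)^\top\Delta_n\}-1\right]\dd u .
\]
Under C2--C3 the integrand equals its average at some $v\in W_n$, and so
\[
z(v)^\top\Delta_n=\log\left[1+\tau_n^{-1}e_{n,1}^*\exp\{-z(v)^\top\beta_n^*\}\right].
\]
For $p=1$ this is exactly \eqref{eq:ccw}.
\end{remark}

\section{Discussion}\label{sec:disc}

In Proposition~\ref{prop}, the point pattern and the window enter only through $e_n^*$ and $S_n^*$. This is why infill and increasing domain asymptotics need no separate treatment, and why neither convex windows nor continuous covariates are required. As in CCW, the conditions C4, C6 and C7 on the score are hypotheses, to be checked for the process at hand.

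The correction to part (i) is enough for the use that CCW make of it. Formula \eqref{eq:ccw} serves there only to obtain strong consistency. Strong consistency is in turn used only for the Bayesian information criterion, where C5 is assumed and Theorem~\ref{thm}(i) therefore applies. We have not examined whether A can replace C5(b) in the remainder of that derivation.

\appendix

\section{Proof of Proposition~\ref{prop}}\label{app:prop}

\begin{proof}
Write $e$, $S$, $s$, $\Delta$ for $e_n^*$, $S_n^*$, $s_n$, $\Delta_n$. Let $\mu$ be the finite measure on $W_n$ with density $\rho_n(\cdot\,;\beta_n^*)$, so that $S=\int zz^\top\dd\mu$, and let $f(t)=\exp(t)-1-t\ge0$. Inserting $\exp(h^\top z)=1+h^\top z+f(h^\top z)$ in \eqref{eq:lik} and \eqref{eq:score} gives, for every $h\in\R^p$,
\begin{align}
\ell_n(\beta_n^*+h)-\ell_n(\beta_n^*)&=h^\top e-\int f(h^\top z)\,\dd\mu,\label{eq:id1}\\
e_n(\beta_n^*+h)&=e-Sh-\int z\,f(h^\top z)\,\dd\mu.\label{eq:id2}
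\end{align}

\emph{Existence.} We have $f(t)\ge|t|-1$, because $\exp(t)\ge\max(0,2t)$. Also
\[
s\|h\|^2\le\int(h^\top z)^2\,\dd\mu\le K\|h\|\int|h^\top z|\,\dd\mu .
\]
Hence \eqref{eq:id1} is at most $\mu(W_n)-(s/K-\|e\|)\|h\|$, which tends to $-\infty$ as $\|h\|\to\infty$. So the continuous function $\ell_n$ has a maximizer. The maximizer is unique, since strict convexity of $f$ and $s>0$ make \eqref{eq:id1} strictly concave.

\emph{Bounds.} At $h=\Delta$, expression \eqref{eq:id1} is non-negative and \eqref{eq:id2} is zero. Therefore
\[
\|S\Delta-e\|=\Big\|\int z\,f(\Delta^\top z)\,\dd\mu\Big\|
\le K\int f(\Delta^\top z)\,\dd\mu
\le K\Delta^\top e\le K\|e\|\,\|\Delta\|.
\]
This is the first bound in \eqref{eq:bounds}. It yields $s\|\Delta\|\le\|S\Delta\|\le\|e\|+K\|e\|\,\|\Delta\|$, which rearranges to the second.
\end{proof}

\section{Proof of Theorem~\ref{thm}}\label{app:thm}

\begin{proof}
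By A, there is $a>0$ with $s_n\ge a\tau_n$ for all large $n$. For such $n$, on the event $E_n=\{2K\|e_n^*\|\le a\tau_n\}$, Proposition~\ref{prop} shows that $\hat\beta_n$ exists and
\begin{equation}\label{eq:final}
\|\Delta_n\|\le\frac{2\|e_n^*\|}{a\tau_n},\qquad
\|S_n^*\Delta_n-e_n^*\|\le\frac{2K\|e_n^*\|^2}{a\tau_n}.
\end{equation}

(i) By C4, almost surely, $E_n$ occurs for all large $n$ and the first bound in \eqref{eq:final} tends to zero.

(ii) By C6, $\EE\|e_n^*\|^2=\operatorname{trace}\Sigma_n=\mathcal O(\tau_n)$, so $e_n^*=\mathcal O_P(\tau_n^{1/2})$ by Markov's inequality. Thus $\mathrm P(E_n)\to1$, and \eqref{eq:final} gives both claims.

(iii) Since $\|\Sigma_n^{-1/2}\|\to0$, part (ii) gives $\Sigma_n^{-1/2}S_n^*\Delta_n=\Sigma_n^{-1/2}e_n^*+o_P(1)$. Now apply C7 and Slutsky's lemma.

It remains to check the sufficient conditions for A. Condition C3 includes $\tau_n\to\infty$. By C1, $M=\sup_n\|\beta_n^*\|$ is finite, and for every unit vector $\phi$,
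\[
\frac{\phi^\top S_n^*\phi}{\tau_n}\ge\frac{\exp(-KM)}{|W_n|}\int_{W_n}\{\phi^\top z(u)\}^2\,\dd u .
\]
Under C5(b) the integral is at least $c^2|B_n|$. For a fixed window it is at least $\nu_{\min}\{S_1(0)\}/\theta_1$, which is positive under C5(a). In both cases A follows.
\end{proof}

\section{Verification of Examples~\ref{ex:one} and~\ref{ex:two}}\label{app:ex}

In both examples $x$ is bounded, continuous and non-constant on $[0,1]$, and $\tau_n=n$, so C2, C3 and C5(a) hold. The true intensity is $\rho_n(\cdot\,;0)$, so the strictly concave function $\EE\ell_n$ has zero gradient at the origin. Hence $\beta_n^*=0$, which gives C1, and $\Delta_n=\hat\beta_n$. Let $N_n$ be the number of points of $\bX_n$ and let $T_n=\sum_{u\in\bX_n}x(u)$. Since $\int_0^nx(u)\,\dd u=0$, we have $e_n^*=(N_n-n,\,T_n)^\top$.

\begin{proof}[Example~\ref{ex:one}]
Here $T_n=T_1$ for all $n$, and $N_n/n\to1$ almost surely, so C4 holds. Almost surely $N_n>|T_1|$ for all large $n$, and then $\hat\beta_n$ exists. Indeed, maximizing $\ell_n$ over the intercept for a given slope $b$ leaves, up to a constant,
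\[
bT_1-N_n\log\int_0^n\exp\{bx(u)\}\,\dd u .
\]
The logarithm is asymptotic to $|b|$ as $|b|\to\infty$, because $x$ is continuous with extreme values $\pm1$. The expression therefore tends to $-\infty$, so $\ell_n$ has a maximizer, which is unique by C5(a).

The second coordinate of $e_n(\hat\beta_n)=0$ is
\[
T_1=\int_0^1\sin(2\pi u)\exp\{\hat\beta_n^\top z(u)\}\,\dd u .
\]
If $\hat\beta_n\to0$, the right-hand side tends to zero, which forces $T_1=0$. But given $N_1=k\ge1$, the variable $T_1$ is a sum of $k$ independent variables with continuous distributions. Hence $\mathrm P(T_1\ne0)=\mathrm P(N_1\ge1)=1-\exp(-1)$.
\end{proof}

\begin{proof}[Example~\ref{ex:two}]
By periodicity, $e_n^*$ is a sum of $n$ independent and identically distributed centred vectors, and $S_n^*=\Sigma_n=n\operatorname{diag}(1,1/2)$. So A and C6 hold, while C4 and C7 follow from the classical strong law and central limit theorem. By Theorem~\ref{thm}(iii), $\sqrt n\,\Delta_n$ converges in distribution to $(Y_1,\sqrt2\,Y_2)^\top$, where $Y_1$ and $Y_2$ are independent standard normal variables.

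Formula \eqref{eq:ccw} makes $\Delta_n$ a multiple of $(1,x(v))^\top$, and so implies $|\Delta_{n,2}|\le|\Delta_{n,1}|$. The probability that this inequality fails tends to $\mathrm P(\sqrt2\,|Y_2|>|Y_1|)>1/2$.
\end{proof}

\end{document}
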